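# TAIL THRESHOLDS FOR $L_1$ CROSS-VALIDATION OF NEAREST NEIGHBOR MEDIANS

Claude

*Autonomous unpublished manuscript*

*Abstract:* Median cross-validation was introduced because the $L_1$ criterion was thought to need a finite first moment. We determine what the $L_1$ criterion does need when it tunes a nearest neighbor median, for a Hölder regression function and i.i.d. errors with a bounded, continuous, positive and symmetric density. On a quasi-uniform design sequence, the estimate is uniformly consistent in probability if $P\{|e_1|>t\}=o((\ln\ln t)^2/\ln t)$, and almost surely if $\ln|e_1|/\ln\ln|e_1|$ has a finite third moment in the tail. Under a regularity condition on the tail, both conditions are also necessary. In particular, there are error laws for which the median criterion is strongly consistent while the average error under the $L_1$ criterion tends to infinity in probability. A lower limit on the number of neighbors repairs the $L_1$ criterion for all such densities exactly when the limit is at least of order $\ln n$.

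*Key words and phrases:* Cross-validation, heavy tails, logarithmic moment, nearest neighbor median, uniform consistency.

## 1. Introduction

Let

$$Y_i=g(x_i)+e_i,\qquad i\ge1,\tag{1.1}$$

where $x_1,x_2,\dots$ are distinct fixed points of $[0,1]$ and the errors $e_i$ are i.i.d. Write $W_{n,h}(i)$ for the set of indices of the $h$ points among $x_1,\dots,x_n$ nearest to $x_i$. This set includes $i$, and ties go to the smaller index. The nearest neighbor median and its delete-one version are

$$\widetilde g_{n,h}(x_i)=\operatorname{med}\{Y_j:j\in W_{n,h}(i)\},\qquad 
\widetilde g_{n,h,-1}(x_i)=\operatorname{med}\{Y_j:j\in W_{n,h}(i),\ j\ne i\}.$$

The median of an even number of values is the average of the middle two. The $L_1$ criterion selects a minimizer $\widehat h_n$, over $H_n=\{2,\dots,\mu_n\}$, of

$$\mathrm{cv}_1(h)=\frac1n\sum_{i=1}^n|Y_i-\widetilde g_{n,h,-1}(x_i)|.\tag{1.2}$$

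Consistency of least squares cross-validation for nearest neighbor estimates goes back to Li (1984). Yang and Zheng (1992) proved weak consistency for the $L_1$ criterion when $E|e_1|<\infty$. Zheng and Yang (1998) regarded that moment as indispensable and replaced the average in (1.2) by a median. For the resulting median cross-validation (MCV) they obtained uniform strong consistency with no moment assumption. (Their display of $\mathrm{cv}_1$ has $g(x_i)$ in place of $Y_i$; we use the observable form.) The $L_1$ criterion was also proposed by Wang and Scott (1994). Leung (2005) analyzed robust losses for kernel $M$-smoothers, with moment conditions placed on the derivative of the loss, but only over bandwidths of exact order $n^{-1/5}$.

These results leave open how far the theorem of Zheng and Yang extends to the $L_1$ criterion, and whether MCV is ever consistent when the $L_1$ criterion is not. We answer both questions for Hölder $g$ and symmetric errors, under the conditions listed in Section 3.

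The first moment is far from necessary: under the design condition of Zheng and Yang, a fifth moment of $\ln^+|e_1|$ already gives uniform strong consistency. Some tail condition is nevertheless needed. For quasi-uniform designs and regular tails we find it exactly, and it differs for weak and strong consistency. In that setting we also find the order of the probability of failure.

Tail-induced inconsistency is familiar for likelihood cross-validation of densities (Schuster and Gregory (1981)), where isolated extreme observations are responsible. Here both the estimate and the loss resist isolated outliers, and the failure is caused by chance clusters whose size grows with $n$.

Section 2 explains the mechanism and gives examples. Section 3 states the theorems, which are proved in the Appendix.

## 2. Motivations and Examples

If $E|e_1|=\infty$, then $\mathrm{cv}_1(h)$ diverges. This alone is harmless, since we may subtract $n^{-1}\sum|e_i|$, as is usual in least absolute deviations theory (e.g., Pollard (1991)). Put $\psi(y,b)=|y-b|-|y|$. Then $|\psi(y,b)|\le|b|$, and

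$$\psi(y,b)=\int_0^b\big(1-2I\{y>t\}\big)\,dt\qquad(b\ge0).\tag{2.1}$$

Take $g=0$, and let $M_i$ be the delete-one median at $x_i$. The criterion minimizes $\sum\psi(e_i,M_i)$. A huge $M_i$ is usually penalized by $M_i$. If $e_i$ happens to be larger still, it is *rewarded* by $M_i$.

The following count is only a heuristic, in the spirit of Aldous (1989), but it predicts the theorems. Put

$$q(t)=P\{e_1>t\},\qquad \rho_n=\frac{q(n)\ln n}{(\ln\ln n)^2},\qquad \Psi(t)=\Big(\frac{\ln t}{\ln\ln t}\Big)^3I\{t\ge16\},\tag{2.2}$$

and suppose that $q(t)$ behaves like a negative power of $\ln t$. For $h=2k$, the largest $M_i$ lies near the level $u$ at which $n(4q(u))^k\approx1$. When $u$ is much larger than $n$, the cluster of outliers that produces it can outweigh the rest of the sample. The cluster is rewarded with probability of order $q(u)$.

This probability tends to zero for each $k$. However, about $\ln n/(\ln\ln n)^2$ values of $k$ have $u$ this large and $q(u)$ of order $q(n)$, and they are governed by different clusters. A single reward is enough to mislead the criterion, so it fails with probability of order $\min(1,\rho_n)$.

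New design points break up old clusters and create others. This renewal occurs about $h\asymp\ln n/\ln\ln n$ times while the sample size doubles. Summing over doublings suggests that failures eventually stop exactly when $E\Psi(|e_1|)<\infty$.

As an example, consider for $\gamma>0$ the density

$$f_\gamma(x)=\frac{\gamma}{2(1+|x|)\{1+\ln(1+|x|)\}^{1+\gamma}},\qquad q(t)=\tfrac12\{1+\ln(1+t)\}^{-\gamma}\quad(t\ge0).\tag{2.3}$$

Take any Hölder $g$, the van der Corput design $\frac12,\frac14,\frac34,\frac18,\dots$, and $\mu_n=[n/(\ln n)^2]$. In Table 1, the MCV column follows from Theorem 2.2 of Zheng and Yang (1998), since $f_\gamma$ is symmetric and has a continuous negative derivative on $(0,\infty)$. The other columns follow from Theorems 3.2 and 3.3 below.

**Table 1.** Maximum error of the cross-validated estimate under the density $f_\gamma$

| | $L_1$, in probability | $L_1$, almost surely | MCV, almost surely |
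|---|---|---|---|
| $0<\gamma<1$ | $\to\infty$ | unbounded | $\to0$ |
| $1\le\gamma<3$ | $\to0$ | unbounded | $\to0$ |
| $\gamma\ge3$ | $\to0$ | $\to0$ | $\to0$ |

## 3. Main Results

We use the following conditions.

(I) The density $f$ of $e_1$ is bounded, continuous, positive and symmetric about $0$.

(II) $|g(x)-g(y)|\le L|x-y|^\alpha$ on $[0,1]$, for some $L>0$ and $\alpha\in(0,1]$.

(III) For some $K_0$, we have $|x_i-x_j|\le K_0n^{-1}h\ln n$ whenever $j\in W_{n,h}(i)$ and $n\ge2$.

(III′) The design is quasi-uniform: for some $K\ge1$ and every $n$, the points $x_1,\dots,x_n$ are at least $1/(Kn)$ apart and cut $[0,1]$ into intervals of length at most $K/n$.

(IV) $\mu_n\ge(\ln n)^{10}$ for large $n$, and $\mu_n=o(n/\ln n)$.

(V) For some $\beta>0$, we have $tf(t)/q(t)\le\beta/\ln t$ for all large $t$.

Conditions (II), (III) and the upper limit in (IV) are those of Zheng and Yang (1998). Condition (III′) implies (III), and the van der Corput design satisfies it with $K=2$. Condition (V) excludes abrupt drops of the tail on the logarithmic scale. None of our sufficient conditions for consistency uses it.

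Define the maximum and the average error by

$$\mathrm{ME}_n(h)=\max_{i\le n}|\widetilde g_{n,h}(x_i)-g(x_i)|,\qquad \mathrm{AE}_n(h)=\frac1n\sum_{i=1}^n|\widetilde g_{n,h}(x_i)-g(x_i)|.$$

**Theorem 3.1.** *Assume* (I)–(IV). *If $E(\ln^+|e_1|)^5<\infty$, then $\mathrm{ME}_n(\widehat h_n)\to0$ a.s.*

**Theorem 3.2.** *Assume* (I), (II), (III′) *and* (IV).

(a) *If $\rho_n\to0$, then $\mathrm{ME}_n(\widehat h_n)\to0$ in probability.*

(b) *Assume also* (V). *There are $c,C>0$ such that, for every $\epsilon>0$ and all large $n$,*

$$c\min(1,\rho_n)\le P\{\mathrm{AE}_n(\widehat h_n)\ge n\}\le P\{\mathrm{ME}_n(\widehat h_n)>\epsilon\}\le C\min(1,\rho_n).$$

*Moreover, $P\{\mathrm{AE}_n(\widehat h_n)\ge n\}\to1$ along every subsequence on which $\rho_n\to\infty$.*

**Theorem 3.3.** *Assume* (I), (II), (III′) *and* (IV).

(a) *If $E\Psi(|e_1|)<\infty$, then $\mathrm{ME}_n(\widehat h_n)\to0$ a.s.*

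(b) *If* (V) *holds and $E\Psi(|e_1|)=\infty$, then almost surely $\mathrm{AE}_n(\widehat h_n)\ge n$ for infinitely many $n$.*

Thus, for a quasi-uniform design and a tail satisfying (V), weak consistency is equivalent to $\rho_n\to0$, and strong consistency is equivalent to $E\Psi(|e_1|)<\infty$. The thresholds do not depend on $g$, and they are the same for the maximum and the average error.

The last theorem shows how many candidates must be discarded to remove the tail condition.

**Theorem 3.4.** *Let $2\le a_n\le\mu_n$, and let $\widehat h_n$ minimize* (1.2) *over $\{a_n,\dots,\mu_n\}$. Assume* (II)–(IV).

(a) *If $\liminf a_n/\ln n>0$, then $\mathrm{ME}_n(\widehat h_n)\to0$ a.s. for every density satisfying* (I).

(b) *If $\liminf a_n/\ln n=0$ and* (III′) *holds, then $\limsup P\{\mathrm{AE}_n(\widehat h_n)\ge n\}=1$ for some density satisfying* (I) *and* (V).

**Remark 1.** The proof of Theorem 3.2 involves one sample size at a time. It therefore covers triangular arrays whose rows satisfy (III′), such as $x_i=i/n$.

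**Remark 2.** The lower bounds persist when $|x|$ in (1.2) is replaced by a loss that differs from it by a bounded function, such as a suitably scaled Huber loss. Only the additive constant in Lemma A.2 changes.

**Remark 3.** We do not claim that the exponent 5 in Theorem 3.1 is optimal, or that the tail conditions remain necessary without (V).

## Appendix. Proofs of Theorems 3.1–3.4

Constants $c,C>0$ may change from line to line. Let $M_i=\operatorname{med}\{e_j:j\in W_{n,h}(i),\,j\ne i\}$, and put

$$\Delta_n(h)=\sum_{i=1}^n\psi(e_i,M_i),\qquad \bar e_n=\frac1n\sum_{i=1}^n|e_i|,\qquad b_n(h)=L\min\{1,K_0n^{-1}h\ln n\}^\alpha.$$

A median moves by at most the largest change in its arguments, so

$$|\mathrm{cv}_1(h)-\bar e_n-\Delta_n(h)/n|\le b_n(h).\tag{A.1}$$

We call the sample size the *time*. A pair $\sigma=(i,W)$ with $W=W_{\nu,h}(i)$ is a *stencil* of size $h$ at time $\nu$, with *center* $i$ and *window* $W$. A pair that occurs at several times counts as one stencil. Two stencils *overlap* if their windows intersect.

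A window consists of consecutive points of the design at its time. This has three consequences.

- At any one time, a point lies in the windows of fewer than $2h$ stencils of size $h$.
- Adding $x_\nu$ changes a window only if $\nu$ enters it. Hence at most $2h$ stencils of size $h$ are created, and at most $2h$ are destroyed.
- Sorting the centers by their rank modulo $2h$ gives $2h$ *classes*, each with pairwise disjoint windows. This device is taken from Zheng and Yang (1998).

A stencil is *active* at level $t$ if $M_i>t$. It is a *hit* at level $t$ if, in addition, $e_i>t$. Let $N(t)$ and $G(t)$ count the active stencils and the hits of size $h$ at time $n$. Let $N^-(t)$ and $G^-(t)$ be the same counts for the errors $-e_j$. By (2.1),

$$\Delta_n(h)=\int_0^\infty\{N(t)-2G(t)+N^-(t)-2G^-(t)\}\,dt.\tag{A.2}$$

Let $B_{n,h}$ be the event that $2G(t)>N(t)$ or $2G^-(t)>N^-(t)$ for some $t\ge n^{1/4}$. Put $B_n=\bigcup_{2\le h\le(\ln n)^2}B_{n,h}$.

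**Lemma A.1.** *Assume* (I)–(IV), *and let $h_0=[(\ln n)^{10}]$. There are numbers $\epsilon_n\to0$ and events $\Omega_n$, with $P(\Omega_n^c)=O(n^{-2})$, on which the following hold for large $n$:*

(a) $\mathrm{ME}_n(h)\le\epsilon_n$ *for all* $(\ln n)^2<h\le\mu_n$;

(b) $\mathrm{cv}_1(h)>\mathrm{cv}_1(h_0)$ *for every $2\le h\le(\ln n)^2$ for which $B_{n,h}$ does not occur.*

*In particular, $\mathrm{ME}_n(\widehat h_n)\le\epsilon_n$ on $\Omega_n\setminus B_n$.*

**Proof.** By the inequality of Hoeffding (1963), the median of $v$ errors exceeds $s\in(0,1]$ in absolute value with probability at most $2\exp(-cvs^2)$. So, outside an event of probability $O(n^{-2})$, all full and delete-one medians of errors with $h>(\ln n)^2$ are at most $C(\ln n/h)^{1/2}$ in absolute value. Since $b_n(\mu_n)\to0$, this gives (a). Together with (A.1), it also gives

$$\mathrm{cv}_1(h_0)-\bar e_n\le C(\ln n)^{-9/2}.\tag{A.3}$$

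Now let $h\le(\ln n)^2$. Let $M_i'$ be $M_i$ clipped to $[-n^{1/4},n^{1/4}]$, and put $\xi_i=\psi(e_i,M_i')$. The part of (A.2) over $[0,n^{1/4}]$ equals $\sum\xi_i$. Hence $\Delta_n(h)\ge\sum\xi_i$ outside $B_{n,h}$.

More than half of $h-1$ errors are positive with probability at least $1/4$. For $s=1/(8h\sup f)$, one of them lies in $(0,s]$ with probability at most $1/8$. Thus $P\{M_i>s\}\ge1/8$. Since $e_i$ and $M_i$ are independent and

$$E\psi(e_1,b)=\int_0^{|b|}(1-2q(t))\,dt\ge c\min(b^2,1),$$

we get $E\xi_i\ge c/h^2\ge c(\ln n)^{-4}$.

Apply Hoeffding's inequality within each class, using $|\xi_i|\le n^{1/4}$. It gives $n^{-1}\sum\xi_i\ge c(\ln n)^{-4}$ except with probability $2h\exp\{-cn^{1/2}(\ln n)^{-10}\}$. A union bound over $h$, with (A.1) and (A.3), proves (b). ∎

**Lemma A.2.** *Under* (II) *and* (III), $\mathrm{AE}_n(\widehat h_n)\ge-\Delta_n(h)/n-L$ *for every candidate $h$.*

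**Proof.** When a value is added to a sample, the new median lies between that value and the old median. Hence, for every size $h'$,

$$|e_i|\le|Y_i-\widetilde g_{n,h'}(x_i)|+|\widetilde g_{n,h'}(x_i)-g(x_i)|\le|Y_i-\widetilde g_{n,h',-1}(x_i)|+|\widetilde g_{n,h'}(x_i)-g(x_i)|.$$

Averaging with $h'=\widehat h_n$ gives $\mathrm{AE}_n(\widehat h_n)\ge\bar e_n-\mathrm{cv}_1(\widehat h_n)\ge\bar e_n-\mathrm{cv}_1(h)$. Now use (A.1). ∎

Under (III′), put $\Lambda=32K^2$. Given $n$, call a stencil $(i,W)$ *inner* if $n^{-1/2}\le x_i\le1-n^{-1/2}$.

**Lemma A.3.** *Assume* (III′) *and let $n$ be large. Consider the stencils with times in $[n/\Lambda,2\Lambda n]$ and sizes in $[2,(\ln2n)^2]$.*

(a) *Any point lies in the windows of at most $Ch^3$ stencils of size $h$. At most $Cn^{1/2}h^3$ stencils of size $h$ are not inner.*

(b) *Let $(i,W)$ be inner. The center of every stencil $(j,W')$ that overlaps it is within $C/n$ of the midpoint of the interval spanned by $W'$. For each $h'$ and $r\ge0$, at most $C(r+1)^2$ such stencils have size $h'$ and $|W\triangle W'|\le r$.*

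(c) *At least $ch$ stencils of size $h$ at time $\nu$ have $\nu$ in their window.*

**Proof.** All the points involved are at least $c/n$ apart, and a window of size $h$ has diameter between $ch/n$ and $Ch/n$. A window is determined by its size $h$ and its two end points, because it consists of the $h$ smallest indices whose points lie in that closed interval.

(a) For a window containing a given point, there are $O(h)$ choices for each end point and $h$ choices for the center. Only $O(n^{1/2})$ points can be centers of stencils that are not inner.

(b) Since $(i,W)$ is inner, the design at the time of $W'$ has a point on each side of $W'$, within $C/n$ of the corresponding end point. Neither is nearer to $x_j$ than the opposite end point of $W'$. This proves the first claim. In particular, each such $W'$ has $O(1)$ possible centers.

Let $a$ and $a'$ be the left end points of $W$ and $W'$, and suppose $a'<a$. Since the windows intersect, $W'$ contains all points of its time in $[a',a)$, and none of these is in $W$. Hence $a-a'\le Cr/n$. The case $a<a'$ and the right end points are treated in the same way. So each end point of $W'$ has $O(r+1)$ possible values.

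(c) Every window of size $h$ at time $\nu$ contains a point at distance at least $d=(h-1)/(2K\nu)$ from its center. Therefore $\nu\in W_{\nu,h}(j)$ whenever $|x_j-x_\nu|<d$. There are at least $ch$ such $j\le\nu$. ∎

For a finite index set $V$, put $S_V(t)=\#\{j\in V:e_j>t\}$. The next lemma shows that a cluster of outliers affects, on average, only a bounded number of windows.

**Lemma A.4.** *Assume* (I). *Let $|V|\le|V'|$, $r=|V'\setminus V|$ and $q(t)\le1/16$. Put $D=\{S_{V'}(t)\ge|V'|/2-1\}$. Then*

(a) $P\{D\mid\operatorname{med}_{j\in V}e_j>t\}\le C\exp(-r/4)$;

(b) *if $|V|=2k$ and $u\ge t$, then* $P\{D\mid S_V(u)=k+1\}\le C\exp\{-r/4+2k(q(t)-q(u))\}$.

**Proof.** Condition on the order statistics of $(e_j)_{j\in V}$, and suppose that $a=S_V(t)\ge|V|/2$. Let $r_0=|V\setminus V'|$, so that $r_0\le r$. Then $S_{V'}(t)=a-U+Z$. Here $U=S_{V\setminus V'}(t)$ is hypergeometric with $r_0$ draws and mean at least $r_0/2$, and $Z\sim\mathrm{Bin}(r,q(t))$ is independent of $U$. The event $D$ says that

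$$1+(a-|V|/2)+(r_0/2-U)+Z-r/2\ge0.$$

Hoeffding's exponential moment bound holds also for sampling without replacement (Hoeffding (1963), Theorem 4), and gives $E\exp(r_0/2-U)\le\exp(r_0/8)$. Also $E\exp Z\le\exp(r/8)$. By Markov's inequality, the conditional probability of $D$ is at most

$$\exp\{1+a-|V|/2-r/4\}.\tag{A.4}$$

For (a), a median above $t$ forces $a\ge|V|/2$, and $a>|V|/2$ forces a median above $t$. For $a>|V|/2$, successive probabilities of the binomial variable $S_V(t)$ have ratio at most $1/15$. So the conditional mean of $\exp(a-|V|/2)$, given a median above $t$, is bounded by an absolute constant.

For (b), given $S_V(u)=k+1$, the variable $a-k-1$ is binomial with parameters $k-1$ and $(q(t)-q(u))/(1-q(u))$. The conditional mean of $\exp(a-k-1)$ is therefore at most $\exp\{2k(q(t)-q(u))\}$.

In both cases it remains to average (A.4). ∎

We need the following form of Janson's inequality (Riordan and Warnke (2015), Theorem 1). Let $A_1,\dots,A_m$ be increasing events in independent real variables, and let $A_i$ depend only on the variables indexed by $V_i$. Let $X$ count the events that occur, and put $\bar\Delta=\sum_{V_i\cap V_j\ne\emptyset}P(A_i\cap A_j)$, with the diagonal included. Then

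$$P\{X\le EX-s\}\le\exp\{-s^2/(2\bar\Delta)\},\qquad0\le s\le EX.\tag{A.5}$$

**Lemma A.5.** *Assume* (I). *Let $n$ be large, $2\le h\le(\ln2n)^2$, $k=[h/2]$ and $q(n^{1/4})\le p\le1/100$.*

(a) *For every design,*
$$P\Big(\bigcup_{n\le\nu<2n}B_{\nu,h}\Big)\le Chp\min\{h\ln n,\ n(4p)^k\}+n^{-2}.$$

(b) *Under* (III′), *if $\mathcal I$ consists of at most $n/(8h)$ consecutive integers in $[n,2n)$, then*
$$P\Big(\bigcup_{\nu\in\mathcal I}B_{\nu,h}\Big)\le C\min\{n^{-1/(k+1)},\ p,\ pn(4p)^k\}.$$

**Proof.** By symmetry we need only consider $N$ and $G$. Put $T=n^{1/4}$ and $\pi(t)=P\{M_i>t\}$. A stencil is a hit with probability $q(t)\pi(t)$, and

$$q(t)^{k+1}\le\pi(t)\le(4q(t))^k.\tag{A.6}$$

For $j\ge0$, let $t_j$ be the smallest $t\ge T$ with $n\pi(t)\le2^j$. These levels decrease, and $t_j=T$ once $2^j\ge n$. By continuity, $n\pi(t_j)=2^j$ whenever $t_j>T$. Since $N$ and $G$ are nonincreasing,

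$$2G(t)>N(t)\text{ for some }t\in[t_{j+1},t_j)\quad\Longrightarrow\quad2G(t_{j+1})>N(t_j).\tag{A.7}$$

(a) Let $j_0$ be the least $j$ with $2^j\ge C_0h\ln n$, where $C_0$ is a large constant. At most $(2h+1)n$ stencils occur during $[n,2n)$. The probability that one of them is a hit at level $t_{j_0}$ is at most $(2h+1)pn\pi(t_{j_0})$. By (A.6), this is within the first term of the asserted bound. It covers all $t\ge t_{j_0}$.

Next fix $j\ge j_0$ with $t_j>T$, a time $\nu$, and a class. The number of stencils in the class that are active at $t_j$ is binomial, with mean $\lambda\ge2^j/(4h)$. The number of hits at $t_{j+1}$ is binomial, with mean at most $2p\lambda\le\lambda/50$. By Chernoff's bounds, the first number is at least $\lambda/2$ and the second is at most $\lambda/4$, except with probability $2\exp(-c\lambda)\le n^{-4}$. Sum over $j$, $\nu$ and the classes, and use (A.7).

(b) Let $\mathcal P$ be the set of stencils that occur at some time in $\mathcal I$, and let $\mathcal P_0$ be the set of those that occur at every time in $\mathcal I$. Then $|\mathcal P|\le3n$ and $|\mathcal P_0|\ge3n/4$. Let $G^*(t)$ count the hits in $\mathcal P$, and let $N_*(t)$ count the active stencils in $\mathcal P_0$. At every time in $\mathcal I$ we have $G\le G^*$ and $N\ge N_*$. The third bound follows at once from $EG^*(T)\le3pn(4p)^k$.

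Put $w=\min(p,n^{-1/(k+1)})$. By (A.6),

$$q(t_j)\le2^{j/2}w.\tag{A.8}$$

The levels $t\ge t_0$ therefore contribute at most $EG^*(t_0)\le3w$.

By Lemma A.3, summing over ordered overlapping pairs in $\mathcal P$ gives

$$\sum\exp(-|W'\setminus W|/4)\le Cn\sum_{r\ge0}(r+1)^2\exp(-r/4)+Cn^{1/2}h^7\le Cn.\tag{A.9}$$

For such a pair $(i,W)$, $(i',W')$, apply Lemma A.4(a) with $V=W\setminus\{i\}$ and $V'=W'\setminus\{i'\}$. At a level $t\ge T$, both are active with probability at most $C\pi(t)\exp(-|W'\setminus W|/4)$. If both are hits, then $e_i>t$, $M_i>t$ and $S_{V'\setminus\{i\}}(t)\ge|V'|/2-1$. The last two events do not involve $e_i$. Hence both are hits with probability at most $Cq(t)\pi(t)\exp(-|W'\setminus W|/4)$.

Fix $j$ with $t_j>T$. If $2G^*(t_{j+1})>N_*(t_j)$, then one of the following events occurs:

$$D_1=\{G^*(t_{j+1})\ge2^j/8\},\qquad D_2=\{G^*(t_{j+1})\ge1,\ N_*(t_j)\le2^j/4\}.$$

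We have $EG^*(t_{j+1})\le6\cdot2^jq(t_{j+1})\le2^j/16$. By (A.9), $\operatorname{Var}G^*(t_{j+1})\le C2^jq(t_{j+1})$. Chebyshev's inequality gives $P(D_1)\le C2^{-j}q(t_{j+1})$.

For $\sigma\in\mathcal P$, at least $3n/4-2h^2\ge n/2$ stencils of $\mathcal P_0$ do not overlap $\sigma$. The number of these that are active at $t_j$ is independent of the errors in the window of $\sigma$. Its mean is at least $2^j/2$, and (A.9) gives $\bar\Delta\le C2^j$. By (A.5), it is at most $2^j/4$ with probability at most $\exp(-c2^j)$. Summing over the possible hits $\sigma$ gives

$$P(D_2)\le6\cdot2^jq(t_{j+1})\exp(-c2^j).$$

By (A.8), the sum of $P(D_1)+P(D_2)$ over $j$ is at most $Cw$. In view of (A.7), this proves (b). ∎

**Lemma A.6.** *Assume* (I). *Fix $A>0$, and suppose that $\max\{q(n^{1/4}),(\ln n)^{-A}\}\le p\le(\ln n)^{-1/2}$. For large $n$ and every design,*

$$P\Big(\bigcup_{n\le\nu<2n}B_\nu\Big)\le Cp(\ln n)^4.\tag{A.10}$$

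*Under* (III′),

$$P(B_n)\le\frac{Cp\ln n}{(\ln\ln n)^2},\qquad P\Big(\bigcup_{n\le\nu<2n}B_\nu\Big)\le\frac{Cp(\ln n)^2}{(\ln\ln n)^3}.\tag{A.11}$$

**Proof.** Put $\ell=\ln(1/(4p))\asymp\ln\ln n$ and $k_*=[\ln n/\ell]$. Then $n^{-1/k_*}\le4p$ and $n(4p)^{k_*+1}\le1$. Consequently,

$$n^{-1/(k+1)}\le4p\exp\{-(k_*-k-1)\ell^2/\ln n\}\quad(k<k_*),\qquad n(4p)^k\le(4p)^{k-k_*-1}\quad(k>k_*).$$

Summing the bound of Lemma A.5(a) over $h$ gives at most $Cpk_*^3\ln n+n^{-1}$. This proves (A.10).

In Lemma A.5(b), use the first bound for $k<k_*$, the second for $k=k_*$ and the third for $k>k_*$. The sum over $h$ is at most $Cp\ln n/\ell^2$, which is the first part of (A.11). For the second part, cover $[n,2n)$ by $O(h)$ sets $\mathcal I$. The extra weight $h$ multiplies the bound by $O(k_*)$. ∎

We now turn to the lower bounds. Up to (A.17), assume (I), (II), (III′), (IV) and (V). Integrating (V) gives, for large $t$ and all $u\ge t$,

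$$q(t)/q(u)\le(\ln u/\ln t)^\beta\le(u/t)^{\beta/\ln t}.\tag{A.12}$$

In particular, $q(n)\ge c(\ln n)^{-\beta}$ and $q(n^{1/4})\asymp q(n)\asymp q(n^3)$.

Fix $\eta\in(0,1)$. The constants below do not depend on $\eta$, although the meaning of "large $n$" may. Put $Q=q(n^3)$, and from now on let $\ell=\ln(1/Q)$. Then $\ell\to\infty$ and $\ell\le C\ln\ln n$. For $1\le k\le\ln n$, define $\varphi_k$, $p_k\in(0,\frac12)$ and $u_k$ by

$$\varphi_k=\frac1k\ln\frac{n}{\eta\sqrt k},\qquad4p_k(1-p_k)=\exp(-\varphi_k),\qquad q(u_k)=p_k.$$

Let $\mathcal K_n=\{k:Q/2\le p_k\le Q\}$. Membership in $\mathcal K_n$ means that $\varphi_k$ lies in an interval of length $\ln2+o(1)$ located at $\ell+O(1)$. In this range, $\varphi_k-\varphi_{k+1}\sim\ell^2/\ln n\to0$. Hence, uniformly in $k\in\mathcal K_n$,

$$k\sim\ln n/\ell,\qquad|\mathcal K_n|\asymp\ln n/\ell^2,\qquad u_k\ge n^3.\tag{A.13}$$

In particular, $k\to\infty$ and $k=o(\ln n)$.

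**Lemma A.7.** *There is a constant $C_1\ge1$ such that the following holds for large $n$. Let $k\in\mathcal K_n$, and let $\sigma=(i,W)$ be an inner stencil of size $2k$ at a time $\nu\in[n,2n)$. Put $A_\sigma^0=\{S_W(u_k)=k+1\}$. There is an event $A_\sigma\subset A_\sigma^0$, determined by $(e_j)_{j\in W}$, such that*

$$P(A_\sigma)\asymp P(A_\sigma^0)\asymp\eta Q/n,\qquad P\{\mathrm{AE}_\nu(\widehat h_\nu)<\nu\mid A_\sigma\}\le C_1\eta.$$

**Proof.** Write $p=p_k$, $u=u_k$ and $W_j=W_{\nu,2k}(j)$. By Stirling's formula,

$$P(A_\sigma^0)=\binom{2k}{k+1}p^{k+1}(1-p)^{k-1}\asymp\frac{\eta p}n,\qquad\pi(u)=P\{\mathrm{Bin}(2k-1,p)\ge k\}\le\frac{C\eta}n.$$

For $W_j$ meeting $W$, put $r_j=|W_j\setminus W|$. The window $W_j$ is $W$ shifted by $r_j$ ranks to the left or to the right. By Lemma A.3(b), each value of $r_j$ is therefore taken by $O(1)$ centers. Let $J=\{j:r_j\le1\}$, so that $i\in J$ and $|J|\le C$. By Lemma A.3(b) again, no $j\in J$ is an end point of $W_j$. Thus $J\subset W$.

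Let $J'$ consist of $J$ together with the two leftmost and the two rightmost points of $W$. Define $A_\sigma$ as the event that $A_\sigma^0$ occurs and every $e_j$, $j\in J'$, is among the $k-1$ largest errors in $W$. Ranks are independent of order statistics, so $P(A_\sigma\mid A_\sigma^0)\ge3^{-|J'|}\ge c$.

Each $M_j$ is the $k$th largest of $2k-1$ errors. On $A_\sigma$ we therefore have $M_i>u$. For $j\in J$, at most $k-1$ errors in $W_j$ exceed $e_j$, so $M_j\le e_j$. Since $e_j>0$, it follows that $\psi(e_j,M_j)=-M_j$. Writing $M_j^\pm$ for the positive and negative parts, we obtain on $A_\sigma$

$$\Delta_\nu(2k)\le-u+\sum_{j\notin J}M_j^++\sum_jM_j^-.$$

Put

$$R=\sum_{j\notin J}\min(M_j^+,u)+\sum_j\min(M_j^-,u).$$

If $A_\sigma$ occurs and $R<u/2$, then no term of $R$ is truncated, and $\Delta_\nu(2k)\le-u/2$. Lemma A.2 then gives $\mathrm{AE}_\nu(\widehat h_\nu)\ge n^2/4-L\ge\nu$. By Markov's inequality, it suffices to prove

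$$E(R\mid A_\sigma)\le(C\eta+o(1))u.\tag{A.14}$$

Write this mean as an integral of tail probabilities over $t\in[0,u]$. The range $t\le\sqrt u$ contributes at most $2n\sqrt u=o(u)$. For $\sqrt u\le t\le u$, put $z=(u/t)^{1/2}$. By (A.12) and $k=o(\ln n)$,

$$(q(t)/p)^k\le z,\qquad k(q(t)-p)\le kq(t)\ln(q(t)/p)\le q(n)\ln z.\tag{A.15}$$

We bound three groups of terms.

*Windows disjoint from $W$.* These are independent of $A_\sigma$. The identity

$$P\{\mathrm{Bin}(2k-1,y)\ge k\}=y^k\,k\binom{2k-1}k\int_0^1s^{k-1}(1-ys)^{k-1}\,ds$$

shows that $\pi(t)\le(q(t)/p)^k\pi(u)$. So the sum of $P\{|M_j|>t\}$ over this group is at most $C\eta z$.

*Negative parts, for windows meeting $W$.* There are at most $6k$ such centers. Condition on $A_\sigma^0$ and on which errors in $W$ exceed $u$. The errors remain independent, and each is below $-t$ with probability at most $2q(t)$. Hence

$$P\{M_j<-t\mid A_\sigma\}\le C(8q(t))^k\le C(8p)^kz\le C4^k\sqrt k\,z/n.$$

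The sum over this group is $o(1)z$.

*Positive parts, for windows meeting $W$ with $r_j\ge2$.* Lemma A.4(b) and (A.15) give

$$P\{M_j>t\mid A_\sigma\}\le Cz\exp(-r_j/4).$$

Moreover, $W_j$ omits the two leftmost or the two rightmost points of $W$. So on $A_\sigma$ at most $k-1$ errors in $W\cap W_j$ exceed $u$. The event $M_j>t$ then requires an error in $W$ with value in $(t,u]$, or an error in $W_j\setminus W$ above $t$. Given $A_\sigma^0$, this has probability at most

$$2k(q(t)-p)+r_jq(t)\le2r_jq(n)z.$$

The sum over this group is thus at most $Cz\sum_{r\ge2}\min\{rq(n),\exp(-r/4)\}=o(1)z$.

Since $\int_0^uz\,dt=2u$, these bounds prove (A.14). ∎

We apply Lemma A.7 to two families of stencils. Each member is assigned a *base* $n$ and a single time $\nu\in[n,2n)$. It is inner relative to its base, and has size $2k$ with $k\in\mathcal K_n$.

- $\mathcal F_n$ consists of all such stencils with base $n$ and time $\nu=n$.
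- $\mathcal F_{m_1,m_2}$ consists of all such stencils with base $n=2^m$, $m_1\le m\le m_2$, whose time $\nu$ belongs to their window. Since $\nu=\max W$, no stencil is listed twice.

**Lemma A.8.** *For either family, let $X=\sum_\sigma I(A_\sigma)$. If $n$, respectively $m_1$, is large, then $\operatorname{Var}X\le C\,EX$.*

**Proof.** Only overlapping pairs $\sigma,\sigma'$ contribute. Primes denote quantities attached to $\sigma'$.

Suppose first that $1/\Lambda\le n'/n\le\Lambda$, and label the pair so that $k\le k'$. Put $r=|W'\setminus W|$, so that $r\ge2(k'-k)$. If $p'>p$, then $p'-p\le p'\ln(p'/p)\le2p'(\varphi-\varphi')$. Also,

$$k(\varphi-\varphi')=(k\varphi-k'\varphi')+(k'-k)\varphi'\le\ln\Lambda+(k'-k)(1+\varphi').$$

Since $p'(1+\varphi')\to0$, it follows that $2k(p'-p)^+\le1+r/8$. Lemma A.4(b), with $t=\min(u,u')$, now gives

$$P(A_{\sigma'}^0\mid A_\sigma^0)\le C\exp(-r/8).$$

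For fixed $\sigma$ and $r$ there are at most $r+1$ values of $k'$, and $|W\triangle W'|\le2r$. By Lemma A.3(b), there are at most $C(r+1)^3$ choices of $\sigma'$. These pairs therefore contribute at most $C\sum_\sigma P(A_\sigma^0)$.

Suppose next that $n'>\Lambda n$. The points of $W$ are at least $1/(2Kn)$ apart, and $W'$ has diameter at most $2Kk'/n'$. Hence $|W\cap W'|\le1+k'/8$. So $A_{\sigma'}^0$ requires at least $k'/2$ errors above $u'$ in $W'\setminus W$, and

$$P(A_{\sigma'}^0\mid A_\sigma^0)\le4^{k'}(p')^{k'/2}\le4^{k'}(\sqrt{k'}/n')^{1/2}\le(n')^{-1/3}.$$

By Lemma A.3(a), at most $C(\ln n')^5$ members with base $n'$ overlap $\sigma$. The sum of $(\ln n')^5(n')^{-1/3}$ over powers of two is finite. So these pairs also contribute at most $C\sum_\sigma P(A_\sigma^0)$.

Finally, $\sum_\sigma P(A_\sigma^0)\le C\,EX$ by Lemma A.7. ∎

Let $X'$ count the members $\sigma$ for which $A_\sigma$ occurs and $\mathrm{AE}_\nu(\widehat h_\nu)\ge\nu$ at the assigned time $\nu$. By Lemma A.7, $E(X-X')\le C_1\eta\,EX$. Chebyshev's and Markov's inequalities give

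$$P\{X'=0\}\le P\{X\le EX/2\}+P\{X-X'\ge EX/2\}\le C/EX+2C_1\eta.\tag{A.16}$$

For $\eta=1/(2C_1)$, the Cauchy–Schwarz inequality gives

$$P\{X'>0\}\ge(EX')^2/E(X^2)\ge c\min(1,EX).\tag{A.17}$$

We shall also use two equivalences, which follow from summation by parts. For each fixed $d>0$,

$$\begin{aligned}E(\ln^+|e_1|)^5<\infty&\iff\sum_m m^4q(2^{dm})<\infty,\\ E\Psi(|e_1|)<\infty&\iff\sum_{m\ge2}\frac{m^2q(2^{dm})}{(\ln m)^3}<\infty.\end{aligned}\tag{A.18}$$

**Proof of Theorem 3.1.** Take $n=2^m$ and $p=\max\{q(n^{1/4}),(\ln n)^{-6}\}$. By Markov's inequality, $p\le(\ln n)^{-1/2}$ for large $m$. By (A.18), the bounds (A.10) are summable in $m$. The Borel–Cantelli lemma shows that almost surely $\Omega_\nu\setminus B_\nu$ occurs for all large $\nu$. Lemma A.1 completes the proof. ∎

**Proof of Theorem 3.2.** (a) Take $p=\max\{q(n^{1/4}),1/\ln n\}$. If $\rho_n\to0$, then $p=o((\ln\ln n)^2/\ln n)$. So $P(B_n)\to0$ by (A.11), and Lemma A.1 applies.

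(b) For the upper bound we may assume $\rho_n\le1$. By (A.12), Lemma A.6 applies with $p=q(n^{1/4})\asymp q(n)$, and $n^{-2}=o(\rho_n)$. Hence $P(\Omega_n^c\cup B_n)\le C\rho_n$, and Lemma A.1 gives the bound.

For the lower bounds, use the family $\mathcal F_n$. It has $n-O(n^{1/2})$ members for each $k\in\mathcal K_n$. By Lemma A.7 and (A.13),

$$EX\ge c\eta Q\ln n/\ell^2\ge c\eta\rho_n.$$

The event $X'>0$ implies $\mathrm{AE}_n(\widehat h_n)\ge n$. Thus (A.17) gives the lower bound $c\min(1,\rho_n)$. Along a subsequence on which $\rho_n\to\infty$, (A.16) gives

$$\limsup P\{\mathrm{AE}_n(\widehat h_n)<n\}\le2C_1\eta.$$

Now let $\eta\to0$. ∎

**Proof of Theorem 3.3.** (a) Repeat the proof of Theorem 3.1, with the second part of (A.11) in place of (A.10).

(b) Use the family $\mathcal F_{m_1,m_2}$. By Lemma A.3(a) and (c), for each base $n=2^m$ and each $k\in\mathcal K_n$, it has at least $ckn-Cn^{1/2}k^3$ members. Lemma A.7 and (A.13) give

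$$EX\ge c\eta\sum_{m=m_1}^{m_2}\frac{m^2q(2^{3m})}{(\ln m)^3}.$$

By (A.18), this tends to infinity with $m_2$. So (A.16) shows that, for every large $m_1$,

$$P\{\mathrm{AE}_\nu(\widehat h_\nu)\ge\nu\text{ for some }\nu\ge2^{m_1}\}\ge1-2C_1\eta.$$

Let $m_1\to\infty$ and then $\eta\to0$. ∎

**Proof of Theorem 3.4.** (a) The event $B_{n,h}$ requires $|M_i|>n^{1/4}$ for some $i$. By (A.6), for large $n$ and all $h\ge a_n$,

$$P(B_{n,h})\le2n\{4q(n^{1/4})\}^{[h/2]}\le n^{-3}.$$

If $a_n\le(\ln n)^2$, then $h_0$ is a candidate. Lemma A.1(b) then excludes every $h\le(\ln n)^2$, outside an event of probability $O(n^{-2})$. If $a_n>(\ln n)^2$, there is nothing to exclude. Now apply Lemma A.1(a) and the Borel–Cantelli lemma.

(b) Choose $n_1<n_2<\cdots$ with $\ln n_m\ge\max\{(m+2)a_{n_m},\,8^m\}$. Choose $\gamma_m\in(0,1]$ with $\{1+\ln(1+n_m^3)\}^{-\gamma_m}\ge1/2$. Using the densities (2.3), put

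$$f=\sum_{m\ge1}2^{-m}f_{\gamma_m}.$$

This density satisfies (I). Each component satisfies $tf(t)\le q(t)/\ln t$ for $t>1$, and mixing preserves this inequality. So (V) holds.

By construction, $q(n_m^3)\ge2^{-m-2}$. Hence $\rho_{n_m}\to\infty$, and $\ell\le m+2$ at $n=n_m$. By (A.13), $2k\ge a_{n_m}$ for all $k\in\mathcal K_{n_m}$ and large $m$. All the sizes used in the lower bound of Theorem 3.2(b) therefore remain candidates. That argument gives $P\{\mathrm{AE}_{n_m}(\widehat h_{n_m})\ge n_m\}\to1$. ∎
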